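# On the Advance Notice Needed for Variable-Block Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimal policies for searching a unimodal function in blocks of $k_1,k_2,\dots$ simultaneous tests use all the block sizes to place the first block. Chen and Huang studied the loss caused by not knowing the number of blocks, when all blocks have the same size. Here the sizes vary, and at step $n$ they are known only $L(n)$ steps ahead, where $L$ is nondecreasing. If all sizes may occur, a deterministic policy can stay within a constant factor of the optimal accuracy at every step if and only if $\sum 2^{-L(n)}<\infty$. If exactly the odd sizes may occur, the condition is $\sum \omega^{2L(n)}/(L(n)+1)<\infty$, where $\omega=(\sqrt5-1)/2$. Theorem (1.7) treats general sets of sizes, and Theorem (1.9) treats independent, identically distributed sizes.

## 1. Background and Main Results

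We begin with the block search problem and its known solutions, and then ask how much these solutions need to know about the future.

**(1.1) Definition.** A function $f$ on $[0,1]$ is *unimodal* if, for some $c_f$, it is strictly increasing on $[0,c_f]$ and strictly decreasing on $[c_f,1]$. A *schedule* is a sequence $\mathbf k=(k_1,k_2,\dots)$ of positive integers. At step $n$, a *policy* $\mathscr P$ evaluates $f$ at $k_n$ points, chosen deterministically from the earlier results. Repetitions are allowed. Its accuracy $\delta(\mathscr P,\mathbf k,n)$ is the supremum, over all unimodal $f$, of the distance from $c_f$ to a best point tested in the first $n$ steps.

For a prescribed number of steps, minimax search was studied by Kiefer [6] for single tests, by Avriel and Wilde [1] and Karp and Miranker [5] for blocks, and by Beamer and Wilde [2] for blocks of varying size. Put

$$c(2i-1)=\begin{pmatrix}0&i\\1&i\end{pmatrix},\qquad c(2i)=\begin{pmatrix}1&i\\0&i+1\end{pmatrix},\qquad (A_n,B_n)=(1,0)\,c(k_1)\cdots c(k_n),\tag{1.2}$$

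and $X_n=A_n+2B_n$. For $k_n\equiv1$, the $X_n$ are Kiefer's Fibonacci numbers.

**(1.3) Theorem** (Hong [4]; see [3, (1.11)]). *Let $k_1\ge2$. If $n$ and $k_1,\dots,k_n$ are known from the start, the best accuracy at step $n$ is $1/X_n$.*

A policy that does not know when it will be stopped can be compared with this optimum at every step. For any schedule, set

$$R_n(\mathscr P,\mathbf k)=X_n\,\delta(\mathscr P,\mathbf k,n),\qquad \delta(\mathscr P,\mathbf k)=\sup_nR_n(\mathscr P,\mathbf k).\tag{1.4}$$

The second quantity is the criterion of optimality *in the general sense* used by Chen and Huang [3]. They minimized it over basic policies for a constant odd size at least 3, recalled the earlier solution for a constant even size, and raised the case of an arbitrary schedule.

Once the sizes vary, the stopping time is not the only thing the experimenter may fail to know. Hong's policy for an unlimited number of steps [4] places its first block by solving an infinite system that involves all of $k_1,k_2,\dots$. So we ask: **how far ahead must the block sizes be known for (1.4) to be finite?** We have not found this question in the literature.

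**(1.5) Definition.** Let $K$ be a nonempty set of positive integers. Let $L(1)\le L(2)\le\cdots$ be nonnegative integers, and put $h(n)=n+L(n)$. A *$(K,L)$-policy* is defined for every schedule with terms in $K$, and its tests at step $n$ depend only on $k_1,\dots,k_{h(n)}$ and the earlier results.

In two cases $L\equiv0$ is enough. If $K$ consists of one odd size, golden section search or its block version has $\delta<2$; see [3, (3.1)]. If all sizes are even, equally spaced tests give $R_n<(k_1+2)/(k_1+1)$. We call every other $K$ *nontrivial*. Thus a nontrivial set has at least two members, at least one of them odd.

Let $\omega(i)$ be the positive root of $i(\omega+\omega^2)=1$, and put

$$\rho(2i)=\frac1{i+1},\qquad \rho(2i-1)=i\,\omega(i)^2=1-i\,\omega(i).$$

The number $\rho(2i-1)$ is the smaller root of $x+1/x=i+2$, so it lies strictly between $1/(i+2)$ and $1/(i+1)$. Hence $\rho(k)$ strictly decreases along the list $2,1,4,3,6,5,\dots$. Let $\kappa$ be the first member of $K$ in this list, let $\rho=\rho(\kappa)$, and set

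$$g(\ell)=\begin{cases}\rho^{\ell},&\kappa\text{ even},\\ \rho^{\ell}/(\ell+1),&\kappa\text{ odd},\end{cases}\qquad\qquad S_N=\sum_{n=1}^Ng(L(n)).\tag{1.6}$$

**(1.7) Theorem.** *Let $K$ be nontrivial. There are constants $\gamma,C>0$, depending only on $K$, such that the following hold for every nondecreasing $L$.*

*i) There is a $(K,L)$-policy $\mathscr Q$ with $\log R_N(\mathscr Q,\mathbf k)\le C(1+S_N)$ for all $N$ and all schedules $\mathbf k$ in $K$.*

*ii) For every $(K,L)$-policy $\mathscr P$, there is a schedule $\mathbf k$ in $K$ with $\log R_N(\mathscr P,\mathbf k)\ge\gamma S_N-C$ for all $N$.*

The policy $\mathscr Q$ only compares values. Part ii) covers all deterministic policies, whether basic or not, including those that use the values themselves. We do not determine the best constants.

**(1.8) Corollary.** *For nontrivial $K$, a $(K,L)$-policy with $\sup_{\mathbf k}\delta(\mathscr P,\mathbf k)<\infty$ exists if and only if $\sum_n g(L(n))<\infty$.*

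The two criteria in the abstract are the cases $\kappa=2$ and $\kappa=1$. With a constant notice $\ell$, the loss grows exponentially, at a rate of exact order $g(\ell)$. The parity of $\kappa$ also moves the threshold. If $a\ge0$ and

$$L(n)=\big\lfloor\log_{1/\rho}n+a\log_{1/\rho}\log n\big\rfloor$$

for large $n$, then the notice suffices exactly when $a>1$ for even $\kappa$, and exactly when $a>0$ for odd $\kappa$.

Random schedules also have a logarithmic threshold. The matrices (1.2) act on ratios by the maps

$$\varphi_{2i-1}(\xi)=\frac{i}{i+\xi},\qquad\varphi_{2i}(\xi)=\frac{i+\xi}{i+1},$$

which send $[0,1]$ into $[1/2,1]$. For a word $w=w_1\cdots w_\ell$, put $\varphi_w=\varphi_{w_1}\circ\cdots\circ\varphi_{w_\ell}$ and $I(w)=\varphi_w([0,1])$. Let $D(w)$ be the length of $I(w)$.

**(1.9) Theorem.** *Let the $k_n$ be independent and identically distributed, with nontrivial support $K$. Then $r=\lim_\ell\big(\mathbb E\,D(k_1\cdots k_\ell)\big)^{1/\ell}$ exists, and $0<r<\rho$. Let $L$ be nondecreasing. If $\sum r^{L(n)}<\infty$, then $\delta(\mathscr Q,\mathbf k)<\infty$ almost surely. Otherwise every $(K,L)$-policy has $\delta(\mathscr P,\mathbf k)=\infty$ almost surely.*

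The closest earlier work is [3, 4]. The matrices (1.2), the alternating partitions of Section 3 and inequality (4.2) come from there. Lemma (2.3) is the usual distortion estimate for continued fractions. Losses that decay exponentially with the length of a prediction window are also known in online convex optimization [7], though we use no result from that subject.

Section 2 collects estimates for the maps $\varphi_k$. Section 3 constructs $\mathscr Q$ and ends with the reason for the parity effect. Section 4 proves inequalities valid for every policy, and Section 5 completes the proofs.

## 2. Properties of the Weights and the Maps

From now on $K$ is nontrivial and $\tau=2j-1$ is its smallest odd member. All words have letters in $K$. The positive constants $\gamma,C$ may change from line to line. They depend only on $K$, except in the proof of Theorem (1.9), where they may depend on the law of $k_1$.

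For a row vector we have

$$(a,b)\,c(2i-1)=(b,\ i(a+b)),\qquad (a,b)\,c(2i)=(a,\ ia+(i+1)b).\tag{2.1}$$

So a step of size $2i$ keeps $A_n$ fixed, multiplies $A_n+B_n$ by $i+1$, and multiplies $B_n$ by at least $i+1$. Moreover,

$$A_n\le B_n\quad(n\ge1),\qquad\qquad B_n\le2jA_n\quad\text{if }n\ge2\text{ and }k_n=\tau.\tag{2.2}$$

**(2.3) Lemma.** *On $[0,1]$ we have $\frac12D(w)\le|\varphi_w'|\le2D(w)$. Consequently*
$$\tfrac12D(w)D(w')\le D(ww')\le2D(w)D(w').$$

*Proof.* Let $(a,b)$ be the bottom row of $c(w_1)\cdots c(w_\ell)$. By (2.1), $0\le a\le b$. Hence $|\varphi_w'(\xi)|/D(w)=b(a+b)/(a\xi+b)^2$ lies in $[1/2,2]$. Integrate over $I(w')$ to obtain the second assertion. ∎

Write $\omega=\omega(j)$, and equip $[0,1]$ with the metric
$$d(\xi,\eta)=\frac{|\xi-\eta|}{(1+\omega\xi)(1+\omega\eta)}.$$
It lies between $|\xi-\eta|/4$ and $|\xi-\eta|$. Let $|w|$ be the length of the word $w$, and $\nu(w)$ the number of its letters different from $\kappa$.

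**(2.4) Lemma.** *There is $\theta\in(0,1)$ such that, in the metric $d$, the map $\varphi_\kappa$ is $\rho$-Lipschitz and every other $\varphi_k$, $k\in K$, is $\theta\rho$-Lipschitz. Furthermore,*
$$D(w)\le4\rho^{|w|}\theta^{\nu(w)},\qquad D(\kappa^\ell)\ge\rho^\ell/2 .$$

*Proof.* The local stretching factor of $\varphi_k$ is $|\varphi_k'(\xi)|(1+\omega\xi)^2/(1+\omega\varphi_k(\xi))^2$. For even $k$ it is at most $\rho(k)$, because $\varphi_k(\xi)\ge\xi$. For $k=2i-1$ it equals
$$\frac{i(1+\omega\xi)^2}{(i(1+\omega)+\xi)^2}.$$
This is strictly decreasing in $i\ge1$. For $i=j$ it is identically $j\omega^2=\rho(\tau)$, since $j(1+\omega)=1/\omega$. For $i>j$ it is therefore at most its maximum for $i=j+1$, which is less than $\rho(\tau)$.

The ordering of the numbers $\rho(k)$ now gives $\theta$, and the upper bound for $D(w)$ follows. If $\kappa$ is even, then $D(\kappa^\ell)=\rho^\ell$. If $\kappa$ is odd, then $\kappa=\tau$, and $I(\kappa^\ell)$ has $d$-length $\rho^\ell/(1+\omega)$. ∎

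**(2.5) Lemma.** *There are words $W,W'$ of a common length $m$ such that $\operatorname{dist}\big(I(wW),I(wW')\big)\ge\gamma D(w)$ for every word $w$.*

*Proof.* The fixed point of $\varphi_k$ is $1$ for even $k$ and $1-\rho(k)$ for odd $k$. Take $k\in K\setminus\{\tau\}$. As $m$ grows, $I(\tau^m)$ and $I(k^m)$ shrink to different points, so they are disjoint for some $m$. Now apply Lemma (2.3). ∎

## 3. The Policy $\mathscr Q$ and Its Accuracy. The Role of Parity

After step $n$, the policy keeps a best tested point $p_n$ and an interval $J_n$ of length $y_n$, which may extend beyond $[0,1]$. The point $p_n$ divides $J_n$ into parts of lengths $\xi_ny_n$ and $(1-\xi_n)y_n$, in some order. The numbers $y_n$ and $\xi_n\in(0,1)$ will not depend on $f$.

A *chain* for step $n$ is a row of adjacent intervals, running in either direction, whose lengths are alternately $\xi_ny_n$ and $(1-\xi_n)y_n$, beginning with the former.

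At step 1 we fill $[0,1]$ with a chain of $k_1+1$ intervals and test the $k_1$ dividing points. At step $n\ge2$ we cover $J_{n-1}$ by a chain of $k_n+2$ intervals that has $p_{n-1}$ as a dividing point, and we test the other $k_n$ dividing points. A dividing point outside $[0,1]$ is assigned the value $-\infty$, and its test is spent on repeating $p_{n-1}$. We let $p_n$ be a best dividing point, and $J_n$ the union of the two intervals next to it.

By induction,
$$\{x\in[0,1]:f(x)\ge f(p_n)\}\subset J_n.\tag{3.1}$$
Indeed, this set lies in the chain, and by unimodality it cannot extend past another dividing point whose value is at most $f(p_n)$. This argument allows ties. Hence $\delta(\mathscr Q,\mathbf k,n)\le y_n$.

Write $\lambda_ny_{n-1}$ for the length of the chain at step $n\ge2$, and put $\Phi_n=(A_n\xi_n+B_n)y_n$. The two entries of $c(k_n)(\xi_ny_n,y_n)^{\mathsf T}$ are the lengths of chains of $k_n+1$ and $k_n+2$ intervals. Therefore

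$$\Phi_1=1,\qquad R_n\le3\Phi_n,\qquad\frac{\Phi_n}{\Phi_{n-1}}=\lambda_n\,\frac{A_{n-1}\varphi_{k_n}(\xi_n)+B_{n-1}}{A_{n-1}\xi_{n-1}+B_{n-1}}\quad(n\ge2).\tag{3.2}$$

For $n\ge2$, the last dividing point lies at the fraction $\varphi_{k_n}(\xi_n)$ of the chain, and we normally put $p_{n-1}$ there. If $k_n=2i$, we may instead use the dividing point two places earlier, at the fraction $\varphi_{k_n}(\xi_n)-1/(i+1)$. Doing so occasionally keeps the tests distinct during long runs of even sizes.

**(3.3) Definition.** Let $n_0$ be the first $n$ with $L(n)\ge4$, or $\infty$ if there is none. If $n_0<\infty$, call it an *anchor*. Given an anchor $s$, the next anchor is the first $n\in(s,s+L(s)-2]$ with $k_n$ odd. If there is no such $n$, the next anchor is $s+L(s)-2$, and it is called *shifted*. For $n>n_0$ put
$$\psi_n=\begin{cases}\varphi_{k_n}-1/(i+1),& n\text{ shifted and }k_n=2i,\\ \varphi_{k_n},&\text{otherwise}.\end{cases}$$
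For $n\ge n_0$ put $I_n=\psi_{n+1}\circ\cdots\circ\psi_{h(n)}([0,1])$.

Each $\psi_n$ maps $[0,1]$ into itself and is determined by $k_1,\dots,k_n$.

**(3.4) Lemma.** *For $n\ge n_0$, the range $(n,h(n)]$ contains at most two shifted indices, and $I_n\subset[1/4,1)$.*

*Proof.* A shifted index after an anchor $s$ is at least $s+L(s)-2$. This gives the first assertion, since $2(L(n)-2)\ge L(n)$. It also shows that shifted indices are never adjacent. An unshifted map has values in $[1/2,1]$, and a shifted map sends $[1/2,1]$ into $[1/4,1]$. So any composition of two or more consecutive maps has values in $[1/4,1]$.

The first anchor $s>n$ satisfies $s\le h(n)-2$. The map $\psi_s$ sends $[1/4,1]$ into $[0,1)$. The maps $\psi_{n+1},\dots,\psi_{s-1}$ have the form $\varphi_{2i}$, so they preserve $[0,1)$. ∎

**(3.5) Definition of $\mathscr Q$.** Let $\xi^*$ be the fixed point of $\varphi_\kappa$. Put $\xi_n=1/2$ for $n<n_0$. For $n\ge n_0$ put
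$$\xi_n=\begin{cases}\max I_n,&k_{n+1}\text{ even},\\ \psi_{n+1}\circ\cdots\circ\psi_{h(n)}(\xi^*),&k_{n+1}\text{ odd}.\end{cases}$$

For $2\le n\le n_0$, take $\lambda_n=4$ and put $p_{n-1}$ at a dividing point in the closed middle half of the chain. Such a point exists: here $\xi_n\ge1/2$, so no interval is longer than half the chain.

For $n>n_0$, put $p_{n-1}$ at the fraction $\zeta_n=\psi_n(\xi_n)$ of the chain, and take
$$\lambda_n=\max\Big\{\frac{\xi_{n-1}}{\zeta_n},\ \frac{1-\xi_{n-1}}{1-\zeta_n}\Big\}.$$

In both cases the chain, suitably oriented, covers $J_{n-1}$. Step $n$ uses only $k_1,\dots,k_{h(n)}$, so $\mathscr Q$ is a $(K,L)$-policy.

**(3.6) Lemma.** *Put $w_n=k_{n+1}\cdots k_{h(n-1)}$ and $\bar w_s=k_{s+1}\cdots k_{h(s)-2}$. Then*
$$\log R_N(\mathscr Q,\mathbf k)\le C\min(N,n_0)+C\sum_{\substack{n_0<n\le N\\ \zeta_n\ne\xi_{n-1}}}D(w_n)+\sum_{\substack{n_0\le s<N\\ \bar w_s\text{ has no odd letter}}}D(\bar w_s).\tag{3.7}$$

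*Proof.* For $2\le n\le n_0$, (2.2) and (3.2) give $\Phi_n\le8\Phi_{n-1}$. For $n>n_0$, with $i=\lceil k_n/2\rceil$, they give
$$\Phi_n/\Phi_{n-1}\le\lambda_n\big(1+|\zeta_n-\xi_{n-1}|+\mu_n\big).$$
Here $\mu_n=A_{n-1}/((i+1)B_{n-1})$ if $n$ is shifted, and $\mu_n=0$ otherwise. If $n$ is shifted and $s$ is the preceding anchor, then $\bar w_s=k_{s+1}\cdots k_n$ has no odd letter. By (2.1), $\mu_n\le(A_s/B_s)D(\bar w_s)\le D(\bar w_s)$.

Let $H=\psi_{n+1}\circ\cdots\circ\psi_{h(n-1)}([0,1])$. Split this composition at its shifted indices, of which there are at most two. Shifting a map does not change its derivative, so Lemma (2.3) gives $|H|\le CD(w_n)$. Since $\xi_n\in H$, both $\zeta_n$ and $\xi_{n-1}$ lie in $\psi_n(H)=I_{n-1}$. Hence $|\zeta_n-\xi_{n-1}|\le|H|/i$.

If $k_n$ is even, then $1/4\le\zeta_n\le\xi_{n-1}$, and so $\lambda_n\le1+4|H|$. If $k_n$ is odd, then $\zeta_n\ge1/2$ and $1-\zeta_n=\xi_n/(i+\xi_n)\ge1/(5i)$, and so $\lambda_n\le1+5|H|$. Finally, $\lambda_n=1$ when $\zeta_n=\xi_{n-1}$. Take logarithms and sum over $n$. ∎

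*Proof of Theorem (1.7) i).* Since $L(n)\le3$ for $n<n_0$, the first term of (3.7) is at most $C(1+S_N)$. If $\kappa$ is even, the bound $D(w)\le4\rho^{|w|}$ handles both sums.

Let $\kappa$ be odd. A term of the last sum is at most $4(\theta\rho)^{L(s)-2}\le Cg(L(s))$. In the middle sum, the indices with $L(n-1)\ne L(n)$ contribute at most $C\sum_\ell\rho^\ell$.

For each $\ell\ge4$, cut the indices with $L(n-1)=L(n)=\ell$ into groups of $\lfloor\ell/2\rfloor$ consecutive integers, the last group possibly shorter. For these indices $w_n=k_{n+1}\cdots k_{n+\ell-1}$. If $k_n=k_{n+1}=k_{n+\ell}=\kappa$, then $\zeta_n=\xi_{n-1}$, because $\varphi_\kappa(\xi^*)=\xi^*$. So each contributing $n$ belongs to at least one of three classes:
$$k_n\ne\kappa,\qquad k_{n+1}\ne\kappa,\qquad k_{n+\ell}\ne\kappa.$$

If $n<n'$ lie in one group, then $w_n$ contains the positions $n'$ and $n'+1$, and $w_{n'}$ contains the position $n+\ell$. List the members of a class within a group, backwards for the first two classes and forwards for the third. Their values of $\nu(w_n)$ are then at least $0,1,2,\dots$. By Lemma (2.4), the whole group contributes at most $12\rho^{\ell-1}/(1-\theta)$.

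If $N_\ell$ indices $n\le N$ have $L(n)=\ell$, then at most $1+N_\ell/\lfloor\ell/2\rfloor$ of these groups are involved. Summing over $\ell$ gives $C(1+S_N)$. ∎

For odd $\kappa$, then, the policy can guess that the unseen sizes all equal $\kappa$, and it pays only for wrong guesses. An even step is different, because it passes the short side of $J_n$ on unchanged. That side is cheap to lengthen but expensive to shorten. So $\mathscr Q$ keeps it as short as any future might require, and may have to lengthen it at every step. Lemma (4.6) and Proposition (5.1) will show that, for even $\kappa$, no policy avoids a cost of this order.

## 4. Inequalities for an Arbitrary Policy

Fix a $(K,L)$-policy and a schedule. Consider those $f$ for which the best tested point after step $n$ is unique. For each of them, let $a,b$ be the lengths of the two gaps beside this point. A gap ends at the nearest tested point, or at the end of $[0,1]$ if there is none.

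Let $U_n$ consist of all nonnegative pairs bounded coordinatewise by some such $(a,b)$ or $(b,a)$. Define $U_0$ in the same way from the pair $(1,0)$. Put
$$u_n=\sup_{(a,b)\in U_n}a,\qquad v_n=\sup_{(a,b)\in U_n}(a+b).$$
These objects depend on the schedule only through $k_1,\dots,k_{h(n)}$. Clearly $u_n\le v_n\le2u_n$. Also $u_n\le\delta(\mathscr P,\mathbf k,n)$, because the peak can be moved to any interior point of either gap without changing the results.

**(4.1) Lemma.** *Let $(a,b)\in U_{n-1}$ and $k=k_n$. There are pieces $x_1,\dots,x_{k+2}\ge0$ and an index $1\le p\le k+1$ such that*
$$a=x_1+\dots+x_p,\qquad b=x_{p+1}+\dots+x_{k+2},$$
*and every pair of adjacent pieces belongs to $U_n$.*

*Proof.* The set $U_n$ is symmetric and closed under decreasing the coordinates. So for $n\ge2$ we may assume that $a,b$ are the gaps of an actual table of results. This table determines the next tests.

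The old best point and the new points in its two gaps cut their union into at most $k+2$ pieces. We count a piece of length zero if one of these points is $0$ or $1$. Given any one of these points, we can assign values to all the new tests so that the table increases strictly up to that point and decreases strictly after it. Such a table comes from a unimodal function, so the two pieces beside that point form a pair in $U_n$. Append zeros if there are fewer than $k+2$ pieces.

For $n=1$, argue in the same way with the at most $k+1$ pieces of $[0,1]$. ∎

Grouping adjacent pieces in pairs gives Hong's inequality
$$\binom{u_{n-1}}{v_{n-1}}\le c(k_n)\binom{u_n}{v_n}.\tag{4.2}$$
Put $\Psi_n=A_nu_n+B_nv_n$. Then
$$1=\Psi_0\le\Psi_1\le\cdots,\qquad\Psi_n\le R_n.\tag{4.3}$$
In particular $v_n>0$, and we may set $\eta_n=u_n/v_n\in[1/2,1]$.

For a terminal index $t$ and $p\le t$, write $(\hat u_p,\hat v_p)^{\mathsf T}=c(k_{p+1})\cdots c(k_t)(u_t,v_t)^{\mathsf T}$. By (4.2),
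$$\hat u_p\ge u_p,\qquad\hat v_p\ge v_p,\qquad\Psi_t-\Psi_p=A_p(\hat u_p-u_p)+B_p(\hat v_p-v_p).\tag{4.4}$$

The next lemma shows that a policy which loses little must use nearly the ratio dictated by the future sizes.

**(4.5) Lemma.** *If $2\le n\le t$ and $k_n=\tau$, then*
$$\big|\eta_n-\varphi_{k_{n+1}\cdots k_t}(\eta_t)\big|\le4j\,(\Psi_t/\Psi_n-1).$$

*Proof.* Let $\varepsilon=\Psi_t/\Psi_n-1$. Since $\Psi_n\le2B_nv_n$, (2.2) and (4.4) give
$$0\le\hat u_n-u_n\le4j\varepsilon v_n,\qquad0\le\hat v_n-v_n\le2\varepsilon v_n.$$
Hence $-2\varepsilon\le\hat u_n/\hat v_n-\eta_n\le4j\varepsilon$. It remains to note that $\hat u_n/\hat v_n=\varphi_{k_{n+1}\cdots k_t}(\eta_t)$. ∎

For even $\kappa$ we also need the following nonlinear refinement of (4.2).

**(4.6) Lemma.** *Let $1\le n<t$. Suppose that $k_n=2i$, that $k_{n+1},\dots,k_{t-1}$ are even, and that $k_t$ is odd. With terminal index $t$,*
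$$u_{n-1}\le\max\big\{(i+1)u_n+iu_t,\ \ \hat u_{n-1}-(v_t-u_t)\big\}.$$

*Proof.* Put $\beta=v_t-u_t$. We first prove, by downward induction on $p\in[n,t-1]$, that
$$(a,b)\in U_p\ \text{ and }\ b>u_t\quad\Longrightarrow\quad a\le\hat u_p-\beta.\tag{4.7}$$
In each case, decompose $(a,b)$ by Lemma (4.1).

Let $p=t-1$ and $k_t=2l-1$. Each of the $2l+1$ pieces is at most $u_t$, so $b$ takes at least two of them. Thus $a\le(l-1)v_t+u_t=\hat u_{t-1}-\beta$.

Let $p<t-1$ and $k_{p+1}=2l$, so that $\hat u_p=\hat u_{p+1}+l\hat v_{p+1}$. If $b$ is a single piece, its neighbour is at most $\hat u_{p+1}-\beta$ by induction. The other $2l$ pieces sum to at most $lv_{p+1}$, and (4.7) follows. If $b$ takes two or more pieces, then $a\le lv_{p+1}\le\hat u_p-\hat u_{p+1}$. This suffices, since $\hat u_{p+1}\ge\hat u_{t-1}\ge v_t\ge\beta$.

Now decompose an arbitrary $(a,b)\in U_{n-1}$, so that $a\le x_1+\dots+x_{2i+1}$. If $x_2,x_4,\dots,x_{2i}$ are all at most $u_t$, then $a\le(i+1)u_n+iu_t$. Otherwise some $x_{2l}$ with $l\le i$ exceeds $u_t$, and (4.7) gives $x_{2l-1}\le\hat u_n-\beta$. The other terms of the sum form $i$ adjacent pairs. Hence $a\le iv_n+\hat u_n-\beta\le\hat u_{n-1}-\beta$. ∎

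## 5. Proofs of Theorems (1.7) ii) and (1.9)

We first force a loss within a stretch on which the notice is constant.

**(5.1) Proposition.** *Let $\ell\ge0$, $T=(m+4)(\ell+1)$ and $s\ge2$. Suppose that $L=\ell$ on $[s,s+T]$. Given $k_1,\dots,k_{s-1}$, one can choose $k_s,\dots,k_{s+T}\in K$ so that, however the schedule continues,*
$$\Psi_{s+T}\ge\big(1+\gamma(\ell+1)g(\ell)\big)\Psi_s.$$

*Proof.* Put $N=s+T-\ell$. The ratio $\Psi_N/\Psi_s$ depends only on $k_1,\dots,k_{s+T}$. We shall name finitely many candidates for the word $k_s\cdots k_{s+T}$, each completed to full length by letters $\kappa$. Let $\varepsilon$ be the largest value of $\Psi_N/\Psi_s-1$ among them. By (4.3), it is enough to show that $\varepsilon\ge\gamma(\ell+1)g(\ell)$.

**a)** The first two candidates are $\tau\kappa^\ell W$ and $\tau\kappa^\ell W'$. They agree up to position $s+\ell$, so they give the same $\eta_s$. By Lemma (4.5) with terminal index $N$, this number is within $4j\varepsilon$ of both $I(\kappa^\ell W)$ and $I(\kappa^\ell W')$. Lemmas (2.4) and (2.5) give
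$$\varepsilon\ge\gamma\rho^\ell.\tag{5.2}$$
This settles the case of odd $\kappa$, and any bounded range of $\ell$ for even $\kappa$.

**b)** Now let $\kappa=2i$, so that $\rho^{-1}=i+1$, and let $\ell$ be large. Put $q=\lfloor\ell/2\rfloor$ and $t=s+q+1$. The *main candidate* is $\tau\kappa^q\tau\tau\tau$. Its odd sizes stand at the positions $s,t,t+1,t+2$. For $s<n<t$, its *$n$-th variant* has one more $\tau$, at position $n+\ell+1$. Note that
$$t+2<n+\ell+1<N,\qquad N\ge t+2\ell+2.$$
We may assume that $\varepsilon\le\ell\rho^\ell$, since otherwise we are done.

Plain symbols refer to the main candidate, and the superscript $(n)$ to the $n$-th variant. These two words agree up to position $n+\ell$. They therefore share $\Psi_s$, $u_{n-1}$, $u_n$, and the weights $A_p,B_p$ for $p\le t$. By (2.1) and (2.2),
$$A_p=A_s\quad(s\le p<t),\qquad B_t=j\rho^{-q}(A_s+B_s)\le C\rho^{-q}A_s.\tag{5.3}$$

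**c)** We compare $u_t$ with $u_t^{(n)}$. Apply Lemma (4.5) at the index $t$, with terminal index $N$. It puts $\eta_t$ and $\eta_t^{(n)}$ within $4j\varepsilon$ of $\varphi_{\tau\tau}(x)$ and $\varphi_{\tau\tau}(x')$ respectively, where
$$1-x\le\rho^{2\ell},\qquad1-x'\ge\frac{\rho^{\,n+\ell-t-2}}{2j+1}.$$
Here we used $1-\varphi_\kappa(\xi)=\rho(1-\xi)$, and $\varphi_\tau\le1-1/(2j+1)$ on $[1/2,1]$.

The map $\varphi_{\tau\tau}$ is increasing, with derivative between two positive constants. Also $\rho^{2\ell}\le C\varepsilon$ by (5.2). So, for large $\ell$,
$$\eta_t-\eta_t^{(n)}\ge\gamma\rho^{\,n+\ell-t}-C\varepsilon,\qquad\eta_t^{(n)}\le1-\gamma.\tag{5.4}$$

We have $u_t=\Psi_tG(\eta_t)$, where $G(\eta)=\eta/(A_t\eta+B_t)$, and likewise for the variant. On $[0,1]$ we have $G\le1/B_t$ and $1/(4B_t)\le G'\le1/B_t$. Both $\Psi_t$ and $\Psi_t^{(n)}$ lie in $[\Psi_s,(1+\varepsilon)\Psi_s]$. Therefore
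$$u_t-u_t^{(n)}\ge\frac{\Psi_s}{B_t}\big(\gamma\rho^{\,n+\ell-t}-C\varepsilon\big).\tag{5.5}$$

**d)** From here on the terminal index is $t$. Apply Lemma (4.6) to the $n$-th variant. By (5.4),
$$v_t^{(n)}-u_t^{(n)}\ge\gamma v_t^{(n)}\ge\gamma\Psi_s/(2B_t).$$
If the second bound in that lemma held, then (4.4) at $p=n-1$ and (5.3) would give
$$\varepsilon\Psi_s\ge A_s\big(v_t^{(n)}-u_t^{(n)}\big)\ge\gamma\rho^q\Psi_s.$$
For large $\ell$ this contradicts $\varepsilon\le\ell\rho^\ell$. So the first bound holds:
$$u_{n-1}\le(i+1)u_n+iu_t^{(n)},\qquad s<n<t.\tag{5.6}$$
Although they come from different variants, all these inequalities constrain the main candidate.

For the main candidate, $\hat v_p-\hat u_p=u_t$ when $s\le p<t$. Thus $\hat u_{n-1}=(i+1)\hat u_n+iu_t$ for $s<n<t$. Subtracting (5.6) gives
$$\hat u_{n-1}-u_{n-1}\ge\rho^{-1}(\hat u_n-u_n)+i\big(u_t-u_t^{(n)}\big).$$
Iterate this, starting from $\hat u_{t-1}\ge u_{t-1}$, and insert (5.5):
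$$\hat u_s-u_s\ \ge\ \frac{i\Psi_s\rho^{-q}}{B_t}\sum_{n=s+1}^{t-1}\rho^{\,t-n}\big(\gamma\rho^{\,n+\ell-t}-C\varepsilon\big)\ \ge\ \frac{i\Psi_s\rho^{-q}}{B_t}\big(\gamma q\rho^\ell-C\varepsilon\big).$$
On the other hand, $A_s(\hat u_s-u_s)\le\varepsilon\Psi_s$ by (4.4). Together with (5.3), this yields $\gamma q\rho^\ell\le C\varepsilon$, as required. ∎

*Proof of Theorem (1.7) ii).* For each $\ell$, the indices $n\ge2$ with $L(n)=\ell$ form an interval. Cut it, from the left, into stretches of $T+1$ indices and a possible shorter remainder. Build the schedule from left to right, using Proposition (5.1) on each full stretch and the size $\kappa$ elsewhere.

Fix $N$, and let $N_\ell$ count the indices $n\le N$ with $L(n)=\ell$. At least $N_\ell/(T+1)-1$ full stretches with notice $\ell$ lie in $[1,N]$. The numbers $(\ell+1)g(\ell)$ are at most 1 and have a finite sum. Hence (4.3) gives
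$$\log R_N\ge\log\Psi_N\ge\gamma\sum_\ell N_\ell\,g(\ell)-C=\gamma S_N-C.\qquad∎$$

Corollary (1.8) follows at once from the two parts of the theorem.

*Proof of Theorem (1.9).*

**a)** Let $D_\ell=\mathbb E\,D(k_1\cdots k_\ell)$. By Lemma (2.3) and independence, $2D_\ell$ is submultiplicative and $D_\ell/2$ is supermultiplicative. By Fekete's lemma, $r$ exists, is positive, and satisfies
$$r^\ell/2\le D_\ell\le2r^\ell.\tag{5.7}$$
Lemma (2.4) gives $r\le\rho\,\mathbb E\,\theta^{\nu(k_1)}<\rho$.

If $\sum r^{L(n)}<\infty$, then $n_0<\infty$. By (5.7), the series $\sum D(w_n)$ and $\sum D(\bar w_s)$ have finite expectation. So (3.7) gives $\delta(\mathscr Q,\mathbf k)<\infty$ almost surely.

**b)** Now let $\sum r^{L(n)}=\infty$, and fix a $(K,L)$-policy $\mathscr P$. Let $\eta_n^*$ be the single point of $\bigcap_NI(k_{n+1}\cdots k_N)$. Almost surely there are infinitely many indices $2\le n_1<n_2<\cdots$ with $k_n=\tau$. Put $e_p=d(\eta_{n_p},\eta^*_{n_p})\le1$. Since $\rho\le1/2$, Lemmas (4.5) and (2.4) give
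$$e_p\le4j\big(\Psi_{n_{p+1}}-\Psi_{n_p}\big)+\tfrac12e_{p+1}.$$
Summing over $p$ shows that $\sum e_p\le8j\sup_n\Psi_n+1$. By (4.3), it is enough to prove that almost surely
$$\sum_{n:\,k_n=\tau}|\eta_n-\eta_n^*|=\infty.\tag{5.8}$$

**c)** Put $Y_n=\mathbf 1_{\{k_n=\tau\}}D(k_{n+1}\cdots k_{h(n)})$. By (5.7), $\sum\mathbb EY_n=\infty$. The variables $Y_n$ and $Y_{n'}$ are independent for $n'>h(n)$, and $Y_{n'}\le4\rho^{L(n)}$ for $n'\ge n$. Hence
$$\operatorname{Var}\sum_{n\le N}Y_n\le8\sum_{n\le N}(L(n)+1)\rho^{L(n)}\,\mathbb EY_n\le8\sum_{n\le N}\mathbb EY_n.$$
Chebyshev's inequality gives $\sum Y_n=\infty$ almost surely.

Let $\mathcal F_n$ be the $\sigma$-field generated by $k_1,\dots,k_{h(n)}$. Both $\eta_n$ and $Y_n$ are $\mathcal F_n$-measurable. By Lemma (2.5), we can choose an $\mathcal F_n$-measurable word $W_n\in\{W,W'\}$ such that $I(k_{n+1}\cdots k_{h(n)}W_n)$ is at distance at least $\gamma Y_n$ from $\eta_n$.

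Let $Z_n=Y_n$ if the $m$ sizes after position $h(n)$ spell $W_n$, and $Z_n=0$ otherwise. Then $Z_n\in[0,1]$ is $\mathcal F_{n+m}$-measurable, it vanishes unless $k_n=\tau$, and
$$|\eta_n-\eta_n^*|\ge\gamma Z_n,\qquad\mathbb E(Z_n\mid\mathcal F_n)\ge\gamma Y_n.$$
We finish with the usual conditional Borel–Cantelli argument. Since $e^{-z}\le1-z/2$ on $[0,1]$, the partial products of $\exp(\gamma Y_n/2-Z_n)$ along each residue class modulo $m$ form a nonnegative supermartingale. They are therefore almost surely bounded. The series $\sum Y_n$ diverges along at least one class, so $\sum Z_n=\infty$ almost surely. This proves (5.8). ∎
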